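# A SHORT PROOF OF THE CONVERGENCE RATE OF MULTIVARIATE $k$-NEAREST NEIGHBOR DENSITY ESTIMATES, WITH A CORRECTED KERNEL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a bounded density on $R^d$ of Hölder order $\lambda=m+\beta$. Let $K$ be a bounded kernel on the unit ball whose moments of orders $1,\dots,m$ vanish. Yang (1990) stated that, with suitable $k$, the $k$-nearest neighbor kernel estimate satisfies $\sup_x|\hat f_n(x)-f(x)|=O((\log n/n)^{\lambda/(d+3\lambda)})$ a.s. We give a short, self-contained proof, assuming either the counting property of the level sets of $K$ on which Yang's argument rests, or a mild bound on the mean oscillation of $K$. For $d=1$ this contains his theorem as printed. For $d\ge2$ we show that the printed statement, which only asks the level sets to be simple closed surfaces, is false. We also show that for $d=m=1$ the moment condition is not necessary.

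## §1. Introduction

Observations $X_1,\dots,X_n$ are drawn independently from a density $f$ on $R^d$. Choose an integer $k=k_n\le n$, and write $a_n(x)$ for the distance from $x$ to its $k$th nearest observation. The nearest neighbor estimate with kernel $K$ is

$$\hat f_n(x)=\frac1{n\,a_n^d(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n(x)}\Big).\tag{1}$$

The case of the uniform kernel goes back to Loftsgaarden and Quesenberry [1]. Consistency was studied by Devroye and Wagner [2] and by Moore and Yackel [3]. For $d=1$ and the uniform kernel, Chen [4] found a uniform rate, and Yang and Chao [5] reached $(\log n/n)^{\lambda/(1+3\lambda)}$ for smoothness $\lambda\le2$. In 1990, Yang [6] stated for general $d$, $\lambda$ and $K$ that

$$\sup_{x\in R^d}|\hat f_n(x)-f(x)|=O\Big(\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)}\Big)\quad\text{a.s.}\tag{2}$$

His argument encloses $a_n(x)$ between deterministic radii, expands the probabilities of balls and shells, discretizes $K$, and treats three regions of $R^d$ separately. More recently, Zhao and Lai [7] obtained uniform rates for the uniform kernel under different conditions on $f$. They too separate high from low density.

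Our proof needs none of these steps. Its point is that the bias is bounded by a power of the *probability* of the smoothing ball, whatever the radius may be (Lemma 2). The nearest neighbor ball has probability of order $k/n$ at every $x$, so all points can be treated at once.

The random error is handled by a square-root form of the relative deviation inequality of Vapnik and Chervonenkis (Lemma 1). This inequality and its proof by symmetrization are classical in substance; see Anthony and Shawe-Taylor [8]. Portier [9] gives refined versions and applies them to kernel estimates at all bandwidths. Chaudhuri and Dasgupta [10] use such inequalities to control nearest neighbor radii, and the decomposition of $K$ into level sets is taken from [6]. We include the few lines of proof, so the only result quoted in proving (2) is Hoeffding's inequality. In particular, the uniform-in-bandwidth theorem of Einmahl and Mason [11] is not needed.

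One hypothesis of [6] has to be corrected. It is assumed there that the level sets of $K$ consist of boundedly many simple closed surfaces. Lemmas 1 and 1′ of [6] infer that the translates and dilates of the enclosed sets pick out only polynomially many subsets of a finite set. For $d\ge2$ this inference is false, and so is the theorem as printed (Theorem 2 below). We prove (2) for every kernel that has this counting property, which is the whole range in which the argument of [6] applies. We also prove it under a geometric condition that involves no counting.

## §2. Assumptions and Main Result

We use multi-indices $\alpha$, with $[\alpha]=\alpha_1+\dots+\alpha_d$. Fix an integer $m\ge0$ and numbers $0<\beta\le1$, $M>0$, and put $\lambda=m+\beta$. The class $\mathscr F$ consists of the bounded, $m$ times continuously differentiable densities with

$$|D^\alpha f(x)-D^\alpha f(y)|\le M\|x-y\|^\beta\qquad([\alpha]=m).$$

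The kernel is a bounded Borel function, with $K_0=\sup|K|$, such that

$$K(u)=0\ \ (\|u\|>1),\qquad\int K(u)\,du=1,\qquad\int u^\alpha K(u)\,du=0\ \ (0<[\alpha]\le m).\tag{3}$$

Put $Q_t=\{K\ge t\}$ for $t>0$ and $Q_t=\{K\le t\}$ for $t<0$. For a family $\mathscr S$ of sets, let $s(\mathscr S,N)$ be the largest number of different intersections of its members with a set of at most $N$ points.

**Assumption A.** For the family $\mathscr S=\{x-aQ_t:\ x\in R^d,\ a>0,\ t\ne0\}$, the number $s(\mathscr S,N)$ is bounded by a polynomial in $N$.

**Assumption B.** Let $\omega(u,\eta)$ be the oscillation of $K$ on the open ball with center $u$ and radius $\eta$. There are $C,\gamma>0$ such that $\int\omega(u,\eta)\,du\le C\eta^\gamma$ for $0<\eta\le1$.

Assumption A is the property asserted in Lemmas 1 and 1′ of [6], up to a reflection, which does not affect the count.

Assumption B holds for the uniform kernel and for every Hölder continuous kernel satisfying (3). To compare it with [6], let $K$ be continuous. By the intermediate value theorem and Fubini's theorem,

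$$\int\omega(u,\eta)\,du=\int\operatorname{vol}\{u:\operatorname{dist}(u,\{K=t\})<\eta\}\,dt.$$

Suppose that, for almost every $t$ in the range of $K$, the set $\{K=t\}$ consists of at most $l$ images of the unit sphere under maps with a common Lipschitz constant. It is then covered by $O(\eta^{1-d})$ balls of radius $\eta$, so B holds with $\gamma=1$. Thus Assumptions 1A and 1B of [6] imply B when the surfaces are convex, or are plane curves of bounded length. They always imply B for $d=1$, where a simple closed surface is a pair of points.

**Theorem 1.** *Let $K$ satisfy (3) and Assumption A or B. If $f\in\mathscr F$ and $k/\log n\to\infty$, then*

$$\sup_{x\in R^d}|\hat f_n(x)-f(x)|=O\Big(\sqrt{\frac{\log n}k}+\Big(\frac kn\Big)^{\lambda/(d+\lambda)}\Big)\quad\text{a.s.}\tag{4}$$

*In particular, (2) holds for the choice $k\asymp n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}$ made in [6].*

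The next theorem shows that the topological condition of [6] cannot replace A and B, even when all the surfaces are smooth.

**Theorem 2.** *Let $d\ge2$, $m\le1$, and $f\in\mathscr F$ with $f(0)>0$. Suppose that $k/\log n\to\infty$ and $k/n\to0$, and let $\delta_n$ be any positive sequence tending to $0$. There is a continuous probability density $K$ satisfying (3), for which each set $\{K=t\}$, $0<t<K_0$, is a smooth surface diffeomorphic to a sphere, and yet*

$$\limsup_{n\to\infty}\ \delta_n^{-1}\sup_x|\hat f_n(x)-f(x)|=\infty\quad\text{a.s.}$$

Theorem 3 of [6] claims that the moment condition is necessary for (2). Applied to an asymmetric triangular kernel, the following result shows that this converse also fails in general.

**Theorem 3.** *For $d=m=1$, Theorem 1 remains true without the condition $\int uK(u)\,du=0$.*

## §3. The Proof of Theorems

Let $S(x,a)$ be the closed ball with center $x$ and radius $a$. Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. The letter $C$ denotes constants that do not depend on $n$, $x$ or $a$. All our families of sets have Borel parametrizations, so the events below are analytic, hence measurable for the completed probability.

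We use an elementary count: $N$ affine functions on $R^D$ have at most $(2N+1)^D$ sign patterns in $\{-,0,+\}^N$. Indeed, a new hyperplane splits only the cells that it meets, each into at most three parts. Hence the maximal number satisfies $F(N,D)\le F(N-1,D)+2F(N-1,D-1)$, and induction gives the bound. Since $\|y-x\|^2-a^2$ is affine in $(x,\|x\|^2-a^2)$, the family of open and closed balls has $s(\mathscr S,N)\le2(2N+1)^{d+1}$.

**Lemma 1.** *Suppose that $s(\mathscr S_n,2n)\le n^v$ for large $n$, and put $\varepsilon_n=\sqrt{8(v+2)\log n/n}$. Almost surely, for all large $n$,*

$$\big|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\big|\le\varepsilon_n\qquad\text{for all }A\in\mathscr S_n.\tag{5}$$

*Proof.* Let $\mu_n'$ be the empirical measure of an independent sample $X_1',\dots,X_n'$. For fixed $A$ with $\mu(A)>0$,

$$E\big(\sqrt{\mu_n'(A)}-\sqrt{\mu(A)}\big)^2\le\frac{\operatorname{Var}\mu_n'(A)}{\mu(A)}\le\frac1n,$$

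and the left side is zero if $\mu(A)=0$. By Chebyshev's inequality, $|\sqrt{\mu_n'(A)}-\sqrt{\mu(A)}|\le\varepsilon_n/2$ with probability at least $1/2$. Conditioning on the first sample and taking a set that violates (5), we get

$$P\{(5)\text{ fails}\}\le2P\Big\{\big|\sqrt{\mu_n(A)}-\sqrt{\mu_n'(A)}\big|>\varepsilon_n/2\ \text{ for some }A\in\mathscr S_n\Big\}.$$

Exchange $X_i$ and $X_i'$ according to independent fair signs $\sigma_i$; this preserves the joint law. Given the $2n$ points, the numbers $c_i=I_A(X_i)-I_A(X_i')$ form at most $n^v$ different vectors. After the exchanges,

$$n(\mu_n-\mu_n')(A)=\sum\sigma_ic_i,\qquad n(\mu_n+\mu_n')(A)\ge\sum c_i^2.$$

Since $|y-z|\ge|\sqrt y-\sqrt z|\sqrt{y+z}$, the last event forces $|\sum\sigma_ic_i|>\tau(\sum c_i^2)^{1/2}$ for one of these vectors, where $\tau=\sqrt n\,\varepsilon_n/2$. By Hoeffding's inequality [12], each such event has probability at most $2e^{-\tau^2/2}=2n^{-v-2}$. So (5) fails with probability at most $4n^{-2}$, and the Borel–Cantelli lemma applies. ∎

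For $a>0$ put

$$f_a(x)=\frac1{a^d}\int K\Big(\frac{x-y}a\Big)f(y)\,dy=\int K(u)f(x-au)\,du.$$

**Lemma 2.** *If $K$ satisfies (3) and $f\in\mathscr F$, then for all $x$ and all $a>0$,*

$$|f_a(x)-f(x)|\le C\,\mu(S(x,a))^{\lambda/(d+\lambda)}.$$

*Proof.* Taylor's formula and (3) give $|f_h(x)-f(x)|\le Ch^\lambda$ for every $h>0$. Define $h$ by $h^{d+\lambda}=\mu(S(x,a))$. We may assume $h>0$, since otherwise $f$ vanishes on the ball. If $a\le h$, the bias is at most $Ca^\lambda\le Ch^\lambda$. If $a>h$, both $|f_a(x)|$ and $|f_h(x)|$ are at most $K_0h^{-d}\mu(S(x,a))=K_0h^\lambda$. Hence

$$|f_a(x)-f(x)|\le|f_a(x)|+|f_h(x)|+|f_h(x)-f(x)|\le Ch^\lambda.\qquad∎$$

**Proof of Theorem 1.** Suppose that A holds. Apply Lemma 1 to the open and closed balls together with the sets $x-aQ_t$. Put $q=k/n$, and take $n$ so large that (5) holds and $\varepsilon_n\le\sqrt q/2$.

Let $x$ be arbitrary and $a=a_n(x)$. This radius is positive because $k\ge2$ and the observations are a.s. distinct. The ball $S(x,a)$ contains at least $k$ observations, its interior contains fewer than $k$, and the two have the same probability. So (5) gives

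$$q/4\le\mu(S(x,a))\le9q/4.\tag{6}$$

By the upper bound and Lemma 2,

$$|f_a(x)-f(x)|\le Cq^{\lambda/(d+\lambda)}.\tag{7}$$

By the lower bound and the boundedness of $f$, we have $\varepsilon_n^2\le q\le Ca^d$. Each set $A=x-aQ_t$ has $\mu(A)\le Ca^d$, so (5) gives

$$|\mu_n(A)-\mu(A)|\le\varepsilon_n\big(2\sqrt{\mu(A)}+\varepsilon_n\big)\le C\varepsilon_na^{d/2}.$$

Since $K=\int_{-K_0}^{K_0}\operatorname{sign}(t)\,I_{Q_t}\,dt$, integration over $t$ yields

$$|\hat f_n(x)-f_a(x)|\le C\varepsilon_na^{-d/2}\le\frac{C\varepsilon_n}{\sqrt q}\le C\sqrt{\frac{\log n}k}.\tag{8}$$

Adding (7) and (8) proves (4). For the stated choice of $k$, both terms of (4) have the order in (2). This completes the proof under A.

Under B, only (8) needs another argument, and we use the familiar approximation by step functions (compare [13]). Divide $R^d$ into half-open grid cubes of side $\rho=n^{-1/\gamma}/(2d)$. Let $K^-$ and $K^+$ be the infimum and supremum of $K$ on each cube. They are bounded by $K_0$, vanish outside $S(0,2)$, and satisfy

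$$K^-\le K\le K^+,\qquad\int(K^+-K^-)\le C/n.$$

For points $y_1,\dots,y_{2n}$, all the values $K^\pm((x-y_i)/a)$ are determined by the signs of $x_j-y_{ij}-az\rho$, where $j\le d$ and $z$ is an integer with $|z|\le1+2/\rho$. These are polynomially many affine functions of $(x,a)$. For each sign pattern, varying the level $t$ produces $O(n)$ subsets. Thus Lemma 1 applies to the level sets of $K^\pm$, and (8) holds with $K^\pm$ in place of $K$. The two resulting estimates enclose $\hat f_n(x)$, and the corresponding smoothed densities are within $C/n$ of $f_a(x)$. This gives (8) for $K$. ∎

**Proof of Theorem 2.** The mechanism is the well-known one by which sine waves of high frequency realize all sign patterns on a finite set.

Let $(r,\theta)$ be the polar coordinates of $(u_1,u_2)$. Take a smooth function $b(u)\ge0$, not identically zero, which depends only on $\|u\|$ and $r$, has compact support in $\{1<\|u\|<2,\ r>0\}$, and satisfies $\|\nabla b\|\le1/2$. Put $g_j(u)=2^{-j}b(2^ju)$ and

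$$K(u)=c\Big[(1-\|u\|)_++\sum_{j\ge1}g_j(u)\cos N_j\theta\Big],\qquad c^{-1}=\int(1-\|u\|)_+\,du,$$

where the even positive integers $N_j$ are to be chosen.

The $g_j$ have disjoint supports. So $K$ is continuous, even, and of integral $1$. In $0<\|u\|<1$ it is smooth, with radial derivative at most $-c/2$, and it decreases along each ray from $c$ to $0$. By the implicit function theorem, each set $\{K=t\}$, $0<t<c$, is a smooth radial graph over the sphere. Thus $K$ has the required form for every choice of the $N_j$.

Write $T_nG$ for the estimate (1) formed with a function $G$, and put $R_j=\sum_{i>j}g_i$. The function $g_j-R_j$ is even and Lipschitz. Its integral is positive, because $\int g_j=2^{-j(d+1)}\int b$. After normalization, Theorem 1 shows that $T_n(g_j-R_j)(0)$ tends a.s. to a constant $2w_j>0$. Choose $n_1<n_2<\cdots$ so that

$$\delta_{n_j}\le w_j/j,\qquad P\{T_{n_j}(g_j-R_j)(0)>w_j\}>1-2^{-j}.\tag{9}$$

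Suppose that $N_1,\dots,N_{j-1}$ have been chosen, and put $n=n_j$. The function

$$W=T_n\Big[(1-\|u\|)_++\sum_{i<j}g_i\cos N_i\theta\Big]-f/c$$

is a.s. continuous in $x$. Define

$$D_N=\sup_x\Big(\big|W(x)+T_n(g_j\cos N\theta)(x)\big|-T_nR_j(x)\Big).$$

Whatever the later frequencies may be, $\sup_x|\hat f_n(x)-f(x)|\ge cD_{N_j}$.

Let $e_1$ be the first unit vector, and let $\theta_i(s)$ be a smooth branch, near $s=0$, of the angle $\theta$ of $se_1-X_i$. The numbers $\theta_i'(0)=X_{i2}/(X_{i1}^2+X_{i2}^2)$, $i\le n$, are independent and have no atoms. So they are a.s. linearly independent over the rationals. By Kronecker's theorem [14, Ch. XXIII], the line $z\mapsto(z\theta_i'(0))_{i\le n}$ is then dense in the torus $(R/2\pi Z)^n$. By compactness, for each $\eta>0$ a bounded segment of this line is $\eta$-dense. Uniformly for $z$ in that segment,

$$N\theta_i(z/N)=N\theta_i(0)+z\theta_i'(0)+O(1/N).$$

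Hence, for either sign, there are $s_N\to0$ such that $\cos N\theta_i(s_N)\to\pm1$ for all $i\le n$. Take the sign of $W(0)$ and evaluate at $x=s_Ne_1$. By continuity,

$$\liminf_{N\to\infty}D_N\ge T_n(g_j-R_j)(0)\quad\text{a.s.}$$

By (9) and Fatou's lemma, we can choose an even $N_j$ with $P\{D_{N_j}>w_j\}>1-2^{-j}$. This defines $K$. By the Borel–Cantelli lemma, a.s. for all large $j$,

$$\sup_x|\hat f_{n_j}(x)-f(x)|\ge cw_j\ge cj\,\delta_{n_j}.\qquad∎$$

**Proof of Theorem 3.** The moment condition entered the proof of Theorem 1 only through Lemma 2, so it suffices to recover that lemma. Again let $h^{1+\lambda}=\mu(S(x,a))>0$. Lemma 2 for the uniform kernel gives

$$f(x)\le(C+h/a)h^\lambda.$$

If $a>h$, both $f(x)$ and $|f_a(x)|$ are therefore at most $Ch^\lambda$.

Let $a\le h$. Since $f(x\pm h)\ge0$, Taylor's formula gives $h|f'(x)|\le f(x)+Mh^\lambda$. Consequently

$$|f_a(x)-f(x)|\le C\big(a|f'(x)|+a^\lambda\big)\le C\Big(\frac ah f(x)+h^\lambda\Big)\le Ch^\lambda.\qquad∎$$
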